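# Gradient Variance Misalignment and the Worst-case Rise of the Loss in SGD with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. observed that large-batch training can fail when the modules of a network have different gradient variances, and proposed AGVM, a module-wise learning-rate rule, to align them. Their convergence bound does not distinguish aligned from misaligned noise. We show that the final loss does. We study smooth nonconvex objectives, additive nondegenerate noise, small constant learning rates and no momentum.

Firstly, when the modules share a smoothness constant, the worst-case rate at which SGD increases the loss is, up to absolute constants, proportional to $\sum_j(\sigma_j-\bar\sigma)^2$, where $\sigma_j^2$ are the eigenvalues of the noise covariance. The descent lemma gives $\sum_j\sigma_j^2$. At the learning rate that gives linear speedup, misaligned SGD can start at a global minimizer and finish a constant above it.

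Secondly, for Gaussian noise and wide modules, no rule with module-wise multipliers in a fixed positive range removes the misalignment inside the modules, even if it knows the objective and sees the current batch. Constant inverse-variance multipliers match this lower bound up to a factor depending on the range, provided they lie in it.

Thirdly, we give a two-module Gaussian example in which such multipliers remove the leading term of the rise and AGVM does not.

## 1 Introduction

A dense visual predictor combines a backbone with several heads, whose gradients carry different amounts of noise. Xue et al. [1] call this *gradient variance misalignment* and link it experimentally to failures at large batch size. Their method, AGVM, rescales the learning rate of each module. For batch size $b$, horizon $T$ and learning rate $\eta=\sqrt{b/T}$, their analysis bounds the average squared gradient norm by $O(1/\sqrt{bT})$.

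Plain SGD has the same guarantee [2]. The gradient norm is in fact insensitive to alignment: on an isotropic quadratic, its stationary mean square depends only on the total variance. So what guarantee does alignment buy, and how much of it can module-wise learning rates deliver?

We answer these questions for the guarantee that *training ends no worse than it began*. Let $f$ be $L$-smooth, let the noise be additive and nondegenerate, and take $\eta=\sqrt{b/T}$. The descent lemma bounds $\mathbb E f(w_T)-f(w_0)$ by $\frac L2\sum_j\sigma_j^2$. We prove that, as $T/b\to\infty$,

$$
c_0L\sum_j(\sigma_j-\bar\sigma)^2-o(1)\;\le\;\sup_{f,w_0}\big[\mathbb E f(w_T)-f(w_0)\big]\;\le\;\frac L2\sum_j(\sigma_j-\bar\sigma)^2+o(1),
$$

where $\bar\sigma$ is the mean of the $\sigma_j$ and $c_0>0$ is absolute. The guarantee therefore holds in the limit exactly when the variances are aligned.

There are three **contributions**. **Firstly**, we prove this two-sided bound and a version with module-wise smoothness constants. For Gaussian noise, the upper bound is nonasymptotic. **Secondly**, for wide modules and Gaussian noise, we construct one objective on which every module-wise rule with multipliers in $[1/R,R]$ pays for the misalignment inside the modules. **Thirdly**, in the same regime, we show that AGVM can miss even the misalignment between modules, which constant multipliers remove.

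## 2 Preliminary and Notation

The parameter $w\in\mathbb R^d$ is split into $h$ modules. Module $i$ has a smoothness constant $L_i>0$, and $\lambda_j=L_i$ for each of its coordinates $j$. Put $\Lambda=\operatorname{diag}(\lambda_j)$ and $L=\max_iL_i$. The class $\mathcal F$ consists of the $C^2$ functions that are bounded below and satisfy $-\Lambda\preceq\nabla^2f\preceq\Lambda$.

**Gradient Noise.** A sample gradient is $\nabla f(w)+\xi$. The noise vectors are i.i.d., do not depend on $w$, and have mean zero, finite fourth moment and covariance $\Sigma=\operatorname{diag}(\sigma_j^2)\succ0$. If different modules have uncorrelated noise, a rotation within each module gives this diagonal form. For plain SGD with equal $L_i$, any positive definite covariance can be rotated to it.

**Module-wise Updates.** Let $g_t$ average $b$ sample gradients. As in the analysis of [1], we omit momentum and weight decay:

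$$
w_{t+1}^{(i)}=w_t^{(i)}-\eta\,\mu_t^{(i)}g_t^{(i)}.\tag{1}
$$

SGD has $\mu\equiv1$. AGVM starts from $\mu=1$. Every $\tau$ steps it computes $\Phi^{(i)}=1-\cos(G_1^{(i)},G_2^{(i)})$ from the two half-batch gradients and sets

$$
\mu^{(i)}\leftarrow\alpha\mu^{(i)}+(1-\alpha)\sqrt{\Phi^{(1)}/\Phi^{(i)}}.
$$

We use the version clipped to $[0.1,10]$. The clipping may precede or follow the averaging.

**Rise of the Loss.** We study

$$
\rho(f,w_0)=\frac{b}{T\eta^2}\big[\mathbb E f(w_T)-f(w_0)\big].
$$

All limits are taken as $\eta\to0$ and $\eta T\to\infty$, with $b$ varying arbitrarily. For $\eta=\sqrt{b/T}$ the prefactor is one, and the limit is $T/b\to\infty$.

**Misalignment.** Define

$$
\mathrm{Mis}=\min_c\sum_j\lambda_j(\sigma_j-c)^2,\qquad
\mathrm{Pair}=\max_\pi\sum_{\{j,k\}\in\pi}\min(\lambda_j,\lambda_k)(\sigma_j-\sigma_k)^2,
$$

where $\pi$ ranges over families of disjoint pairs of coordinates. Each quantity vanishes exactly when all $\sigma_j$ agree.

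## 3 Our Results for SGD

**Theorem 1.** *Fix the dimension, the $L_i$ and the noise law. There is an absolute constant $c_0>0$ such that SGD satisfies*

$$
c_0\,\mathrm{Pair}\le\liminf\sup_{f\in\mathcal F,\,w_0}\rho\le\limsup\sup_{f\in\mathcal F,\,w_0}\rho\le\tfrac12\mathrm{Mis}.
$$

*The lower bound holds with $w_0$ a global minimizer. Moreover:*

- *$\mathrm{Pair}\ge(\min_iL_i/L)\,\mathrm{Mis}$ always;*
- *$\mathrm{Pair}\ge\mathrm{Mis}/(h-1)$ if the $h\ge2$ modules have equal size and each has isotropic noise.*

**Theorem 2.** *Suppose the noise is Gaussian and $\eta L\le1/2$. Put $S=d\sigma_{\max}^2$ and $\kappa=\sigma_{\max}^2/\sigma_{\min}^2$. For all $f\in\mathcal F$, $w_0$, $b$ and $T$, SGD satisfies*

$$
\rho\le\tfrac12\mathrm{Mis}+4LS\sqrt{\eta L}+\frac{S}{\eta T}\Big(2+\log\big(\kappa(1+\eta LT)\big)\Big).
$$

**Discussion on the Proofs.** The upper bound tracks the expected loss minus a multiple of the entropy. The entropy created by the noise offsets the loss that it adds, except for $\lambda_j(\sigma_j-c)^2$ in coordinate $j$. The lower bound couples a noisy direction to a quiet one through three sinusoids. They turn the unequal noise into a steady drift, which carries the iterate up a shallow slope. All proofs are in the Appendix.

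**Extension to Constant Multipliers.** The substitution $w^{(i)}=\sqrt{\mu^{(i)}}\,u^{(i)}$ turns (1) into SGD with

$$
\lambda_j\mapsto\mu^{(i)}\lambda_j,\qquad\sigma_j^2\mapsto\mu^{(i)}\sigma_j^2.\tag{2}
$$

By Theorem 1, the worst-case $\rho$ tends to zero if and only if $\mu^{(i)}\sigma_j^2$ is the same for all coordinates. Equalizing the variances of the updates, the principle behind the square root in AGVM, makes $(\mu^{(i)})^2\sigma_j^2$ constant instead. If the $\sigma_j$ differ, this leaves a positive rise even when they are known exactly.

**Comparisons with Existing Works.**

| Result | Question | Answer |
|---|---|---|
| Descent lemma [2] | How fast can the loss rise? | At most in proportion to the total variance |
| Oracle lower bounds [3, 4] | How small can the gradient be made? | Tight rates in the total variance |
| Examples and large deviations [5, 6] | Where does SGD end up? | Possibly far from global minimizers |
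| Theorem 1 | How fast can the loss rise? | In proportion to the misalignment, tight for equal $L_i$ |

## 4 Limits of Module-wise Modulation

In this section the noise is Gaussian and the modules are wide. We fix a base configuration and replace each coordinate by $m$ coordinates with the same module and the same $\sigma_j$. We take $m$ even and $m\eta\to\infty$.

Let $\bar\sigma_i$ be the mean of the $\sigma_j$ in module $i$. For the base configuration, put

$$
\mathrm{Mis}_{\rm in}=\sum_iL_i\sum_{j\in\text{module }i}(\sigma_j-\bar\sigma_i)^2 .
$$

For $R\ge1$, an *$R$-rule* chooses each $\mu_t^{(i)}\in[1/R,R]$ as an arbitrary measurable function of $f$, of all samples up to and including step $t$, and of independent randomness. Clipped AGVM is a $10$-rule.

**Theorem 3.** *In this regime the following hold.*

*(a) There are $f\in\mathcal F$ and a global minimizer $w_0$, neither depending on the rule, such that*

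$$
\liminf\ \inf_{R\text{-rules}}\ \rho(f,w_0)/m\ \ge\ c_R\,\mathrm{Mis}_{\rm in},
$$

*where $c_R>0$ depends only on $R$. The function $f$ is a sum of functions of single modules.*

*(b) If the constants $\mu^{(i)}=\bar\sigma_1^2/\bar\sigma_i^2$ lie in $[1/R,R]$, they achieve*

$$
\limsup\ \sup_{f\in\mathcal F,\,w_0}\rho/m\ \le\ \tfrac12R^2\,\mathrm{Mis}_{\rm in}.
$$

Under the condition in (b), no adaptive rule improves on constant inverse-variance multipliers by more than a factor depending on $R$. AGVM does not attain this benchmark.

**Theorem 4.** *Take two modules with $m$ coordinates each, $L_1=L_2=L$, and isotropic Gaussian noise with standard deviations $\sigma_1>\sigma_2$. Let $b$ be even and $m\eta\to\infty$. There are $f\in\mathcal F$ and a global minimizer $w_0$ such that clipped AGVM, for any fixed $\alpha\in[0,1)$ and $\tau\ge1$, satisfies*

$$
\liminf\rho(f,w_0)/m\ge c_0L(\sigma_1-\sigma_2)^2 .
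$$

*The constant multipliers $(1,\sigma_1^2/\sigma_2^2)$ give $\limsup\sup_{f,w_0}\rho/m\le0$.*

By Theorem 2, plain SGD has $\limsup\rho/m\le L(\sigma_1-\sigma_2)^2/4$ here, so AGVM gains at most a constant factor. The reason is that a cosine measures noise relative to signal. When noise dominates in both modules, both cosines are close to zero, whatever the ratio of the variances.

## 5 Related Work

**Large-batch Optimization.** AGVM takes its cosine statistic from SimiGrad [7]. Module-wise rates based on signal-to-noise ratios have since been proposed for language models [8]. Mandt et al. [9] obtained inverse-covariance preconditioning as the best way to use SGD for approximate posterior sampling in a quadratic model. The multipliers in Theorem 3(b) are a module-wise form of that idea. Our addition is their worst-case optimality among adaptive rules.

**Anisotropic Noise in SGD.** Chaudhari and Soatto [10] showed that anisotropic noise can produce stationary currents, and Li [11] studies such currents between layers. Ziyin et al. [5] use state-dependent noise to make SGD converge to local maxima. Azizian et al. [6] describe the long-run distribution by an energy that can differ from the loss. These works do not give a worst-case rate of increase.

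**Brownian Ratchets.** It is classical that two temperatures can drive a particle uphill [12]. The closest constructions we know are the Brownian gyrator [13] and the planar two-temperature ratchet of Ryabov et al. [14]. The squared difference of the square roots of two temperatures is the maximal power in the model of Curzon and Ahlborn [15]. Fu et al. [16] bound the power of a cyclic engine with a time-dependent potential under a gradient constraint. Our bounds concern fixed potentials under a curvature constraint, in discrete time, with arbitrarily many temperatures. The free-energy method comes from [17], and splitting a step into a gradient map and a heat flow follows [18].

## 6 Conclusion

With additive noise and small steps, misalignment determines how fast SGD can increase a smooth loss. For wide modules with Gaussian noise, inverse-variance learning rates remove the part between modules, and no rule with a fixed positive range of multipliers removes the part inside them.

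**Limitation.** The constants $c_0$ and $c_R$ are small and not optimized. The hard objectives depend on $\eta$ and $b$, and we do not claim that real detectors resemble them. We do not treat momentum, AdamW or state-dependent noise.

Our assumptions also differ from those in Appendix A.4 of [1]. We do not impose its bounds on the ratios of the $\Phi^{(i)}$. We drop its condition $\mathbb E\|g^{(i)}\|^2\le K\|\nabla_1f\|^2$, which excludes noise at a minimizer. Its smoothness condition, read literally, forbids coupling between modules. The example in Theorem 3 meets that condition, whereas the examples that pair different modules only belong to $\mathcal F$.

## References

[1] Z. Xue, J. Liang, G. Song, Z. Zong, L. Chen, Y. Liu, P. Luo. Large-batch optimization for dense visual predictions. NeurIPS 2022. arXiv:2210.11078.

[2] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

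[3] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. arXiv:1910.01845.

[4] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[5] L. Ziyin, B. Li, J. B. Simon, M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774.

[6] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

[7] H. Qin et al. SimiGrad: Fine-grained adaptive batching for large scale training using gradient similarity measurement. NeurIPS 2021.

[8] Z. Wen et al. MoLS: SNR-guided module-wise learning-rate calibration for large language models. arXiv:2605.05794.

[9] S. Mandt, M. Hoffman, D. Blei. Stochastic gradient descent as approximate Bayesian inference. JMLR, 2017.

[10] P. Chaudhari, S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. ICLR 2018.

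[11] J. Li. Layer dynamics in the steady state of SGD. arXiv:2612.42779.

[12] P. Reimann. Brownian motors: noisy transport far from equilibrium. Phys. Rep., 2002.

[13] R. Filliger, P. Reimann. The Brownian gyrator: a minimal heat engine on the nano-scale. arXiv:0710.3735.

[14] A. Ryabov et al. Transport coefficients for a confined Brownian ratchet operating between two heat reservoirs. arXiv:1606.01574.

[15] F. Curzon, B. Ahlborn. Efficiency of a Carnot engine at maximum power output. Am. J. Phys., 1975.

[16] R. Fu, A. Taghvaei, Y. Chen, T. Georgiou. Maximal power output of a stochastic thermodynamic engine. arXiv:2001.00979.

[17] R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. SIAM J. Math. Anal., 1998.

[18] A. Wibisono. Sampling as optimization in the space of measures. COLT 2018.

[19] T. Cover, J. Thomas. Elements of Information Theory, 2nd ed. Wiley, 2006.

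## A Appendix

### A.1 Estimates from the Descent Lemma

In A.1–A.3 we replace $w$ by $\sqrt b\,w$ and $f$ by $bf(\cdot/\sqrt b)$. This preserves $\mathcal F$, gives the batch noise $\xi_t$ covariance $\Sigma$, and removes the factor $b$ from $\rho$.

Assume $\eta L\le1/2$. Write $A_t=\mathbb E\|\nabla f(w_t)\|^2$ and $y_t=w_t-\eta\nabla f(w_t)$, so that $w_{t+1}=y_t-\eta\xi_t$. Smoothness gives

$$
\mathbb Ef(y_t)\le\mathbb Ef(w_t)-\eta(1-\eta L/2)A_t,\qquad
\mathbb Ef(w_{t+1})\le\mathbb Ef(y_t)+\eta^2LS/2.\tag{3}
$$

To bound the rise from above, we may assume that $\mathbb Ef(w_T)\ge f(w_0)$. Summing (3) then gives the first bound below. The second follows by separating the drift from the noise and applying Cauchy–Schwarz to the drift:

$$
\sum_{t<T}A_t\le T\eta LS,\qquad
\max_{t\le T}\mathbb E\|w_t-w_0\|^2\le2\eta^2TS(1+\eta LT).\tag{4}
$$

### A.2 Proof of Theorem 2

Let $H$ be differential entropy and $\mathcal N(X)=e^{2H(X)/d}/(2\pi e)$. We use three standard facts [19].

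- The entropy power inequality: $\mathcal N(X+Y)\ge\mathcal N(X)+\mathcal N(Y)$ for independent $X,Y$.
- The maximum entropy bound: $\mathcal N(X)\le\mathbb E\|X-w_0\|^2/d$.
- De Bruijn's identity: let $Z_u$ be a square-integrable vector plus an independent Gaussian of covariance $u\operatorname{diag}(C_j)$, and let $p_u$ be its density. Then $\frac d{du}H(Z_u)=\frac12\sum_jC_jI_j(u)$, where $I_j(u)=\int(\partial_jp_u)^2/p_u$.

Let $c\in[\sigma_{\min},\sigma_{\max}]$ attain the minimum in $\mathrm{Mis}$. Set $\theta=\eta c^2/2$ and

$$
G_t=\mathbb Ef(y_t)-\theta H(y_t),\qquad t\ge1.
$$

The entropy is finite because $y_t$ has a bounded density and a finite second moment.

**One step.** Let $Z_u=y_t+\eta\Sigma^{1/2}W_u$ for an independent Brownian motion $W$, so that $Z_1$ has the law of $w_{t+1}$. Write $A=A_{t+1}$. Itô's formula, de Bruijn's identity and $H(Z_u)\ge H(y_t)$ give

$$
\mathbb Ef(Z_1)-\mathbb Ef(y_t)=\frac{\eta^2}2\int_0^1\sum_j\sigma_j^2\,\mathbb E\partial_{jj}f(Z_u)\,du,
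\qquad
H(Z_1)-H(y_t)\ge\frac{\eta^2}2\int_0^1\sum_j\sigma_j^2I_j(u)\,du.
$$

The gradient map is a diffeomorphism, and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. Hence

$$
H(y_{t+1})-H(Z_1)=\mathbb E\log\det\big(I-\eta\nabla^2f(Z_1)\big)\ge-\eta\,\mathbb E\Delta f(Z_1)-\eta^2L^2d.
$$

Combining these with (3) and $c^2d\le S$ yields

$$
G_{t+1}-G_t\le\frac{\eta^2}2\int_0^1\sum_jD_j(u)\,du-\eta\Big(1-\frac{\eta L}2\Big)A+\frac{\eta^3L^2S}2,\tag{5}
$$

where

$$
D_j(u)=\sigma_j^2\,\mathbb E\partial_{jj}f(Z_u)+c^2\,\mathbb E\partial_{jj}f(Z_1)-\theta\sigma_j^2I_j(u).
$$

Let $f_u(z)=\mathbb E[f(Z_1)\mid Z_u=z]$ and define the Lipschitz vector field

$$
v_j=\frac{\sigma_j^2\,\partial_jf+c^2\,\partial_jf_u}{\sigma_j^2+c^2}.
$$

With expectations taken at $Z_u$, we have $D_j=(\sigma_j^2+c^2)\mathbb E\partial_jv_j-\theta\sigma_j^2I_j$. Smoothness gives $\partial_jv_j\le\lambda_j$. Integration by parts and Cauchy–Schwarz give $\mathbb E\partial_jv_j\le(I_j\,\mathbb Ev_j^2)^{1/2}$.

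Split $\sigma_j^2+c^2=(\sigma_j-c)^2+2\sigma_jc$ and apply one bound to each part:

$$
D_j\le\lambda_j(\sigma_j-c)^2+2\sigma_jc\,(I_j\,\mathbb Ev_j^2)^{1/2}-\theta\sigma_j^2I_j
\le\lambda_j(\sigma_j-c)^2+\frac2\eta\,\mathbb Ev_j^2 .
$$

Jensen's inequality gives $\mathbb E\|\nabla f_u(Z_u)\|^2\le A$. Also $\|v-\nabla f_u\|\le\|\nabla f-\nabla f_u\|\le\eta L\sqrt S$ everywhere. Thus $\mathbb E\|v\|^2\le(\sqrt A+\eta L\sqrt S)^2$. The terms $\eta A$ in (5) cancel, leaving

$$
G_{t+1}-G_t\le\frac{\eta^2}2\mathrm{Mis}+2\eta^2L\sqrt{SA_{t+1}}+\frac{\eta^2L}2A_{t+1}+\frac32\eta^3L^2S.\tag{6}
$$

**Summation.** Let $t_0=\lceil1/(\eta L)\rceil$, so that $(t_0+1)\eta^2LS/2\le\eta S$. If $T\le t_0+1$, the theorem follows from (3).

Otherwise, apply (3) up to $y_{t_0}$ and to the last noise step, and apply (6) for $t_0\le t\le T-2$. By (4) and Cauchy–Schwarz,

$$
\mathbb Ef(w_T)-f(w_0)\le\eta S+\frac{T\eta^2}2\mathrm{Mis}+4T\eta^2LS\sqrt{\eta L}+\frac{\theta d}2\log\frac{\mathcal N(y_{T-1})}{\mathcal N(y_{t_0})}.\tag{7}
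$$

We have $\mathcal N(w_1)\ge\eta^2\sigma_{\min}^2$, and for $t\ge1$,

$$
\mathcal N(y_t)\ge(1-\eta L)^2\mathcal N(w_t),\qquad \mathcal N(w_{t+1})\ge\mathcal N(y_t)+\eta^2\sigma_{\min}^2.
$$

Summing the geometric series gives

$$
\mathcal N(y_{t_0})\ge\frac{\eta^2\sigma_{\min}^2}4\cdot\frac{1-e^{-2}}{2\eta L}\ge\frac{\eta\sigma_{\min}^2}{10L}.
$$

By (4), $\mathcal N(y_{T-1})\le\mathcal N(w_T)\le2\eta^2T\sigma_{\max}^2(1+\eta LT)$. The last term of (7) is therefore at most $\frac{\eta S}4\log\big(20\kappa(1+\eta LT)^2\big)$. Dividing by $T\eta^2$ proves the theorem. ∎

### A.3 Upper Bound in Theorem 1

Fix $U\ge1$ and consider a window of $n=\lceil U/\eta\rceil$ steps. All estimates below are uniform in $f$, $w_0$ and $b$.

We may assume that the rise over the window is nonnegative. By (4), some $t<n$ has $A_t\le\eta LS$, and $\mathbb E\|w_t-w_0\|^2=O_U(\eta)$ for all $t\le n$. Since the gradient is Lipschitz, $A_n=O_U(\eta)$.

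The partial sums of the batch noise are taken from a single random walk of $nb$ steps, divided by $\sqrt b$. By Donsker's theorem and Skorokhod's representation, they can be coupled to i.i.d. $\xi_t'\sim N(0,\Sigma)$ so that

$$
X=\max_{t\le n}\Big\|\sum_{s<t}(\xi_s-\xi_s')\Big\|
$$

satisfies $X/\sqrt n\to0$ in probability. Doob's inequality and the fourth moment bound give $\mathbb EX^4=O(n^2)$, so $\mathbb EX^2=o(n)$.

Let $w_t'$ be SGD from $w_0$ driven by $\xi'$. The discrete Grönwall inequality gives $\|w_n-w_n'\|\le(1+\eta L)^n\eta X$, so $\mathbb E\|w_n-w_n'\|^2=o(\eta)$. Together with $A_n=O_U(\eta)$, smoothness gives $\mathbb E|f(w_n)-f(w_n')|=o(\eta)$. Theorem 2, applied to $w'$, now yields

$$
\mathbb Ef(w_n)-f(w_0)\le\eta\Big(\frac U2\mathrm{Mis}+C(1+\log U)+o(1)\Big),
$$

with $C$ independent of $U$.

Apply this bound to consecutive windows by the Markov property, and use (3) on the incomplete last window. We obtain $\limsup\sup\rho\le\frac12\mathrm{Mis}+C(1+\log U)/U$. Let $U\to\infty$. ∎

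### A.4 A Ratchet That Tolerates Adaptive Multipliers

For $\gamma\in(0,1)$, choose a set $K$ of three vectors summing to zero, and matrices $M,\Theta$, as follows.

| Design | Range | $K$ | $M$ | $\Theta$ |
|---|---|---|---|---|
| A | $\gamma\le\frac12$ | $(1,0),\ (-\frac12,\pm\frac{\sqrt3}2)$ | $\operatorname{diag}(1,1-\gamma)$ | $I$ |
| B | $\gamma>\frac12$ | $(1,0),\ (4,1),\ (-5,-1)$ | $I$ | $\operatorname{diag}(1,1-\gamma)$ |

For $p=(x,y)$ and $\delta\in(0,1]$, put

$$
\varphi(p)=\delta\sum_{k\in K}\sin(k\cdot p)+F\sqrt{1+x^2},\qquad F=\delta^4\gamma.
$$

Its gradient is bounded and $\|\nabla^2\varphi\|\le45$. It attains its minimum, being periodic in $y$ and coercive in $x$.

Consider $n$ particles driven by a common multiplier:

$$
p_{t+1}^j=p_t^j+\mu_t\big(-\varepsilon M\nabla\varphi(p_t^j)+\sqrt{2\varepsilon}\,\zeta_t^j\big).\tag{8}
$$

The $\zeta_t^j$ are independent of each other and of the past. They have mean zero, covariance $\Theta$ and uniformly bounded fourth moments. The multiplier $\mu_t\in[1/R,R]$ may depend on the past and on the current noise. In design B we require $R=1$. Let $\bar x_t$ be the average first coordinate of the particles.

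**Lemma 5.** *There are $\delta,\nu>0$, depending only on $R$, with the following property. For each fixed $\gamma$, as $\varepsilon\to0$, $\varepsilon T\to\infty$ and $\varepsilon n\to\infty$,*

$$
\mathbb E[\bar x_T-\bar x_0]\ge(\nu\gamma-o(1))\,\varepsilon T,
$$

*uniformly over starting points and multipliers. The conclusion for $R=1$ also holds if the two coordinates have separate bounded multipliers that tend to $1$ in $L^1$, uniformly in $t$.*

**Proof.** *Step 1: one-step expansion.* Write $\operatorname{av}$ for the average over the particles. Let $g$ have bounded derivatives of orders one to three. Taylor's formula gives

$$
\operatorname{av}g(p_{t+1})-\operatorname{av}g(p_t)=\varepsilon\operatorname{av}\big[-\mu_t(M\nabla\varphi)\cdot\nabla g+\mu_t^2\operatorname{tr}(\Theta\nabla^2g)\big]+\varepsilon\,o(1).\tag{9}
$$

Here $o(1)$ is in $L^1$, uniformly in $t$ and in the multipliers. Indeed, apart from a remainder of order $\varepsilon^{3/2}$, the omitted terms are

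$$
\mu_t\sqrt{2\varepsilon}\,\operatorname{av}(\nabla g\cdot\zeta)
\quad\text{and}\quad
\varepsilon\mu_t^2\operatorname{av}\big(\zeta^\top\nabla^2g\,\zeta-\operatorname{tr}(\Theta\nabla^2g)\big).
$$

Neither average involves $\mu_t$. Each has conditionally independent centered terms, and so has $L^2$ norm $O(n^{-1/2})$. Thus the $o(1)$ is $O(\sqrt\varepsilon+(\varepsilon n)^{-1/2})$.

With separate multipliers, the same argument applies coordinate by coordinate. Replacing them by $1$ in the main term costs another $\varepsilon\,o(1)$, so (9) holds with $\mu_t=1$. The rest of the proof uses only (9).

*Step 2: Fourier modes.* For $k$ in the lattice generated by $K$, let $e_k(t)=\operatorname{av}e^{\mathrm ik\cdot p_t}$. Let $\operatorname{len}(k)$ be the least number of elements of $\pm K$ that sum to $k$. Put $q(k)=k^\top\Theta k$ and $\langle k,l\rangle=k^\top Ml$, and define

$$
(Qe)_k=-\frac{\mathrm i}2\sum_{l\in K}\langle k,l\rangle(e_{k+l}+e_{k-l}),\qquad
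J(e)=-\frac12\sum_{k\in K}k_x(e_k+e_{-k}).
$$

Applying (9) to $e^{\mathrm ik\cdot p}$ and to $x$ gives

$$
e_k(t+1)=\big(1-\varepsilon\mu_t^2q(k)\big)e_k(t)+\varepsilon\mu_t\big[\delta(Qe(t))_k+O(F|k|)+o(1)\big],\tag{10}
$$

$$
\bar x_{t+1}-\bar x_t=\varepsilon\mu_t\big[\delta J(e(t))+O(F)+o(1)\big].\tag{11}
$$

Both $O$-terms have implied constant $1$.

Call $k\ne0$ *damped* if we are in design A, or in design B with $\operatorname{len}(k)\le3$. Damped modes have $q(k)\ge1$. In design A this holds because nonzero lattice vectors have norm at least $1$. In design B, $k=(j_1+4j_2,j_2)$ with integers $|j_1|,|j_2|\le3$, so its first coordinate is a nonzero integer.

Hence there is an absolute $B_0\ge1$ such that every damped mode satisfies

$$
|k|\le B_0q(k),\qquad\sum_{l\in K}|\langle k,l\rangle|\le B_0q(k).\tag{12}
$$

In design A, (12) holds for all complex $|\gamma|\le1$ once $B_0\ge6$.

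Put $B=B_0R^3$ and require $B\delta\le1/2$. Take $N=2$ in design B. In design A, fix $N\ge2$ with $2^{2-N}\le\gamma$. In both cases

$$
(B\delta)^{N+1}\le2\gamma(B\delta)^3.\tag{13}
$$

All nonzero modes with $\operatorname{len}(k)\le N+1$ are damped. For small $\varepsilon$ they also satisfy $\varepsilon R^2q(k)\le1$.

*Step 3: expansion in $\delta$.* Let $a_k^0=\mathbf 1_{k=0}$. For $1\le r\le N$ and $1\le\operatorname{len}(k)\le r$, define

$$
a_k^r(0)=\frac{(Qa^{r-1}(0))_k}{q(k)},\qquad
a_k^r(t+1)=\big(1-\varepsilon\mu_t^2q(k)\big)a_k^r(t)+\varepsilon\mu_t(Qa^{r-1}(t))_k.
$$

Set $a_k^r=0$ for all other $k$. The recursion is a convex combination of $a_k^r(t)$ and $(Qa^{r-1}(t))_k/(\mu_tq(k))$. By (12) and induction, $|a_k^r(t)|\le B^r$.

For a random sequence $X$, write $\|X\|_*=T^{-1}\sum_{t<T}\mathbb E|X_t|$. Suppose that $X_0$ is bounded and $X_{t+1}=(1-\varepsilon\mu_t^2q)X_t+\varepsilon\mu_tY_t$, where $q\ge1$ and $\varepsilon R^2q\le1$. Summing $|X_{t+1}|\le(1-\varepsilon q/R^2)|X_t|+\varepsilon R|Y_t|$ gives

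$$
\|X\|_*\le\frac{R^3}q\|Y\|_*+O\Big(\frac1{\varepsilon T}\Big).\tag{14}
$$

Let $u^{-1}=e$ and $u^r=e-\sum_{s=0}^r\delta^sa^s$. Let $E_r$ be the maximum of $\|u_k^r\|_*$ over $\operatorname{len}(k)\le N+1-r$. Then $E_{-1}\le1$, and $u_0^r=0$ for $r\ge0$.

For $r\ge0$ and $k\ne0$ in this range, $u_k^r$ obeys (10) with $Qu^{r-1}$ in place of $Qe$. By (12) and (14), $E_r\le B\delta E_{r-1}+BF+o(1)$. Iterating and using (13),

$$
E_N\le2\gamma(B\delta)^3+2BF+o(1).\tag{15}
$$

*Step 4: the leading drift.* Define $\beta_0=z_0=1$ and

$$
\beta_{t+1}=(1-\varepsilon\mu_t^2)\beta_t+\varepsilon\mu_t,\qquad
z_{t+1}=(1-\varepsilon\mu_t^2)z_t+\varepsilon\mu_t\beta_t.
$$

These are again convex combinations, so $\beta_t\ge1/R$ and $z_t\ge1/R^2$.

In design A we have $q=1$ on $K$. In design B we have $\mu_t=\beta_t=z_t=1$. In either case, the recursions of Step 3 give, for $k\in K$,

$$
a^1_{\pm k}=\mp\frac{\mathrm i\beta_t}2\frac{\langle k,k\rangle}{q(k)},\qquad
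a^2_{\pm k}=\frac{z_t}4\sum_{l\in K\setminus\{k\}}\frac{\langle k,l\rangle\langle l',l'\rangle}{q(k)q(l')},
$$

where $l'=-k-l$ is the third element of $K$. For the second formula, note that the only neighbours $k\pm l$ lying in $\pm K$ are $k+l=-l'$ with $l\ne k$.

Thus $J(a^0)=J(a^1)=0$ and $J(a^2)=-z_tP/4$, where

$$
P=\sum_{(k,l,l')}\frac{k_x\langle k,l\rangle\langle l',l'\rangle}{q(k)q(l')}
$$

is a sum over the six orderings of $K$.

In design A, the terms with $k=(1,0)$ sum to $-(4-3\gamma)/4$, and the others sum to $(8-9\gamma)/8$. Hence $P=-3\gamma/8$. In design B,

$$
P=-\frac{169}{17-\gamma}+\frac{209}{26-\gamma}+\frac{841}{(17-\gamma)(26-\gamma)}=-\frac{40\gamma}{(17-\gamma)(26-\gamma)}.
$$

In both designs, for every sequence of multipliers and every $t$,

$$
J(a^2(t))\ge\frac{\gamma}{45R^2}.\tag{16}
$$

*Step 5: higher orders.* Terms with $3\le r\le N$ occur only in design A. Freeze the realized multipliers and regard $J(a^r(t))$ as a polynomial in $\gamma$. By (12), the bound $|a^r_k|\le B^r$ holds on the complex unit disc, so $|J(a^r)|\le2B^r$ there.

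At $\gamma=0$, the recursion and its initial values are invariant under rotation by $120^\circ$. Then $a^r$ is constant on $K$ and on $-K$, and $J(a^r)=0$ because $\sum_{k\in K}k_x=0$. The Schwarz lemma gives $|J(a^r)|\le2B^r\gamma$.

Insert this bound, (15) and (16) into (11), and recall that $F=\delta^4\gamma$:

$$
\frac{\mathbb E[\bar x_T-\bar x_0]}{\varepsilon T}\ge\frac{\delta^3\gamma}{45R^3}-C_R\delta^4\gamma-o(1).
$$

The constant $C_R$ does not depend on $\gamma$ or $N$. Choose $\delta$ small in terms of $R$ and take $\nu=\delta^3/(90R^3)$. ∎

### A.5 Proofs of the Lower Bounds

**Embedding the ratchet.** Take two orthonormal directions whose sample noises are uncorrelated, with standard deviations $s_1>s_2$. Let $u_1,u_2$ be the corresponding coordinates. Given $\lambda>0$, put $\gamma=1-s_2^2/s_1^2$ and $\varepsilon=\eta\lambda/45$. Define $f_{\rm plane}=E\,\varphi(x,y)$, where

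$$
\text{A:}\quad(x,y)=\frac{\sqrt{2\varepsilon b}}\eta\Big(\frac{u_2}{s_2},\frac{u_1}{s_1}\Big),\qquad E=\frac{\eta s_2^2}{2b};
$$

$$
\text{B:}\quad(x,y)=\frac{\sqrt{2\varepsilon b}}{\eta s_1}(u_1,u_2),\qquad E=\frac{\eta s_1^2}{2b}.
$$

In both cases $\|\nabla^2f_{\rm plane}\|\le45\varepsilon/\eta=\lambda$ and $E\ge\eta s_1^2/(4b)$. Substitution turns (1) into (8), with fourth moments bounded uniformly in $b$.

Start at a global minimizer $p_0$ of $\varphi$. Since $\varphi\ge Fx-3\delta$, we have $\varphi(p_T)-\varphi(p_0)\ge F(x_T-x_0)-O_\gamma(1)$. Whenever Lemma 5 applies to a family of such planes, their average contribution to $\rho$ is therefore at least

$$
\frac{\delta^4\nu}{180}\,\lambda s_1^2\gamma^2-o(1).\tag{17}
$$

Let $c_0$ be the value of $\delta^4\nu/180$ for $R=1$. Note that $s_1\gamma\ge s_1-s_2$.

**Proof of the rest of Theorem 1.** Choose a family $\pi$ attaining $\mathrm{Pair}$. On each pair $\{j,k\}$ with $\sigma_j\ne\sigma_k$, place $f_{\rm plane}$ with $\lambda=\min(\lambda_j,\lambda_k)$. The sum belongs to $\mathcal F$, and starting each plane at its minimizer starts the sum at a global minimizer.

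Under SGD each plane evolves on its own. Its expected rise equals that of the average of arbitrarily many independent copies. Lemma 5 therefore applies with $R=1$, and (17) gives $c_0\,\mathrm{Pair}$.

To compare the two bounds, sort the $\sigma_j$ and pair the largest with the smallest, the second largest with the second smallest, and so on. Each pair straddles a median $c$, so

$$
\sum_{\{j,k\}}(\sigma_j-\sigma_k)^2\ge\sum_j(\sigma_j-c)^2.\tag{18}
$$

This gives $\mathrm{Pair}\ge(\min_iL_i/L)\,\mathrm{Mis}$.

For isotropic modules of equal size, let $c$ be the noise level of a module with the largest $L_i$. Pairing that module with any other shows that the latter contributes at most $\mathrm{Pair}$ to $\sum_j\lambda_j(\sigma_j-c)^2$. Hence $\mathrm{Mis}\le(h-1)\,\mathrm{Pair}$. ∎

**Proof of Theorem 3.** For (a), pair the base coordinates within each module $i$ as in (18). A pair with $\sigma_j>\sigma_k$ supplies $m$ noisy and $m$ quiet coordinates.

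Form $m/2$ disjoint triples, each consisting of two noisy unit vectors $\mathbf e,\mathbf e'$ and one quiet unit vector $\mathbf e''$. In the plane spanned by $\mathbf e$ and $(\mathbf e'+\mathbf e'')/\sqrt2$,

$$
s_1^2=\sigma_j^2,\qquad s_2^2=\frac{\sigma_j^2+\sigma_k^2}2,\qquad\gamma<\frac12,\qquad s_1\gamma\ge\frac{\sigma_j-\sigma_k}2.
$$

Place $f_{\rm plane}$ with $\lambda=L_i$ on each plane, and let $f$ be the sum. The planes are mutually orthogonal and each lies in one module, so $f\in\mathcal F$.

The $m/2$ planes of a pair use design A, have independent Gaussian noise and share the multiplier $\mu_t^{(i)}$. Since $\varepsilon m\to\infty$, Lemma 5 applies uniformly over all $R$-rules. Sum (17) over the finitely many base pairs and use (18). This proves (a) with $c_R=\delta^4\nu/1440$.

For (b), apply (2) and take $c=\bar\sigma_1$. The transformed misalignment is at most

$$
m\sum_i(\mu^{(i)})^2L_i\sum_{j\in\text{module }i}(\sigma_j-\bar\sigma_i)^2\le mR^2\,\mathrm{Mis}_{\rm in}.
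$$

In Theorem 2, $S$ is proportional to $m$, while $L$ and $\kappa$ do not depend on $m$. Its error terms are therefore $o(m)$. ∎

**Proof of Theorem 4.** Pair the $j$-th coordinates of the two modules. On each of these $m$ planes, place $f_{\rm plane}$ with $\lambda=L$ and $s_i=\sigma_i$. Every coordinate of $\nabla f$ is then $O(\sqrt{\eta/b})$, uniformly in $w$.

After division by $\sigma_i\sqrt{2m/b}$, a half-batch gradient of module $i$ equals $Z/\sqrt m$ plus a vector of norm $O(\sqrt\eta)$. Here $Z$ is a standard Gaussian vector in $\mathbb R^m$, independent between the halves. Since $m\to\infty$, both cosines tend to zero in probability, uniformly in the current point. Hence $\hat\mu_t=\sqrt{\Phi^{(1)}/\Phi^{(2)}}$ tends to $1$ in the same sense. Adding a common stabilizer to both $\Phi$'s only moves the ratio closer to $1$.

With either order of clipping, each update of the multiplier satisfies

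$$
|\mu_{\rm new}-1|\le\alpha|\mu_{\rm old}-1|+\min(9,|\hat\mu_t-1|).
$$

Therefore

$$
\sup_t\mathbb E|\mu_t^{(2)}-1|\le\frac{\sup_t\mathbb E\min(9,|\hat\mu_t-1|)}{1-\alpha}\longrightarrow0,
$$

while $\mu_t^{(1)}=1$. The last sentence of Lemma 5 applies, and (17) gives the lower bound. The claim about constant multipliers is Theorem 3(b) with $\mathrm{Mis}_{\rm in}=0$ and $R=\sigma_1^2/\sigma_2^2$. ∎
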